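\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Bang--Bang Minimizers of Weighted Steklov Eigenvalues: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 49R05, 49J30, 35J25}
\keywords{Steklov eigenvalue problem, spectral optimization, bang--bang density, variational methods}

\begin{abstract}
We consider the $k$th Steklov eigenvalue of a bounded Lipschitz domain in $\mathbb R^N$ as a function of a boundary density with given mass and given lower and upper bounds. Kao and Mohammadi proved that its minimum is attained by a density taking only the two extreme values. We give a short proof of this theorem for all $k$ and $N$. Among the minimizers we take one with the largest weighted sum of squared Fourier coefficients, and the parallelogram law shows that it is bang--bang. The proof needs no resolvent convergence, no theorem on extreme points and no unique continuation. We also recover the optimality condition for minimizers without differentiating eigenvalues.
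\end{abstract}

\maketitle

\section{Introduction}

How should two materials be distributed in a vibrating body so that a chosen frequency is as low as possible? The question was studied for strings in \cite{Krein} and for membranes in \cite{CGIKO}; see \cite{Henrot} for a survey. Compactness gives an optimal design that may mix the materials, and the task is to show that mixing can be avoided. We treat the Steklov problem, in which the mass lies on the boundary.

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary, and functions are real-valued. Given a density $\rho\in L^\infty(\partial\Omega)$ with a positive lower bound, the problem $\Delta u=0$ in $\Omega$, $\partial_{\mathbf n}u=\lambda\rho u$ on $\partial\Omega$, has the weak form
\begin{equation}\label{eq:weak}
\int_\Omega\nabla u\cdot\nabla\phi\,d\mathbf x=\lambda\int_{\partial\Omega}\rho\,u\,\phi\,dS
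\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
We write $0=\lambda_0(\rho)<\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ for its eigenvalues. The eigenfunctions $u_{j,\rho}$ are taken $\rho$-orthonormal, that is, orthonormal in $L^2(\partial\Omega;\rho\,dS)$, and $u_{0,\rho}$ is a nonzero constant. Rayleigh's principle states that, for $v\in H^1(\Omega)$,
\begin{equation}\label{eq:rayleigh}
\lambda_k(\rho)\int_{\partial\Omega}\rho\,v^2\,dS\le\int_\Omega|\nabla v|^2\,d\mathbf x
\qquad\text{if $v$ is $\rho$-orthogonal to }u_{0,\rho},\dots,u_{k-1,\rho}.
\end{equation}
We also use the two standard facts behind this spectral theory: the trace map $H^1(\Omega)\to L^2(\partial\Omega)$ is compact, and $\|\nabla v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)}$ is an equivalent norm on $H^1(\Omega)$. See \cite{Auchmuty} and \cite[Section~7.3]{Henrot}.

Let $|\cdot|$ denote surface measure. For $k\ge1$, $0<\alpha<\beta$ and $\alpha|\partial\Omega|<\gamma<\beta|\partial\Omega|$, the design problem is
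\begin{equation}\label{eq:minp}
\min_{\rho\in\mathcal M}\lambda_k(\rho),\qquad
\mathcal M=\Bigl\{\rho\in L^\infty(\partial\Omega):\ \alpha\le\rho\le\beta\ \text{a.e.},\ \int_{\partial\Omega}\rho\,dS=\gamma\Bigr\}.
\end{equation}
A density in $\mathcal M$ is \emph{bang--bang} if it equals $\alpha+(\beta-\alpha)\chi_D$ for a measurable set $D\subset\partial\Omega$. Such a set has measure $A:=(\gamma-\alpha|\partial\Omega|)/(\beta-\alpha)$.

Kao and Mohammadi \cite[Theorem~4.1]{KM} proved that \eqref{eq:minp} has a bang--bang solution. They obtain a minimizer from the weak-$^\ast$ continuity of $\lambda_k$, which they derive from the convergence of Robin resolvents and a perturbation theorem for compact operators. They then form the convex set of densities that have the same integrals as this minimizer against the products of its first eigenfunctions, and show that the set consists of minimizers. Finally they take an extreme point of the set, which requires the Krein--Milman theorem, and quote a lemma of Friedland \cite[Lemma~2]{Friedland} to see that it is bang--bang.

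More recently, Sun \cite[Theorem~2.3]{Sun} proved that on the disk, with bounds $0$ and $1$, every local minimizer is bang--bang. That proof perturbs a minimizer while keeping the same integrals, and deduces from the equality case of the min--max principle that an eigenfunction vanishes on a boundary set of positive measure. A uniqueness theorem for Hardy spaces excludes this. The conclusion is stronger, but the last step is two-dimensional: the corresponding uniqueness statement for harmonic functions fails when $N\ge3$ \cite{BW}.

Our approach is to choose a suitable minimizer at the outset. The contributions are as follows. 1)~We show that any minimizer with the largest value of an explicit quadratic form $J$ is already bang--bang. This proves the theorem of \cite{KM} in full. The parallelogram law takes the place of the auxiliary convex set and the extreme-point theorems in \cite{KM}, and of the equality case and boundary uniqueness in \cite{Sun}. 2)~We use a single elementary property of $\lambda_k$, both for existence and for the bang--bang property, so that no operators are introduced. 3)~As a supplement, we derive the optimality condition \cite[Theorem~4.2]{KM} from the sign of a determinant, without the differentiability theory for eigenvalue clusters.

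The individual devices are known. Preserving the integrals of products of eigenfunctions is the idea of \cite{KM}, in the line of \cite{Friedland}. Finding a perturbation by counting dimensions is familiar from Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Lindenstrauss}, and Step~2 of our proof appears in the same form in \cite{Sun}. Strictly convex series such as $J$ are a classical way to detect extreme points of metrizable compact convex sets \cite[Section~3]{Phelps}. The simplification comes from applying $J$ directly to the set of all minimizers, whose convexity is never needed.

Section~\ref{sec:pre} contains two short lemmas on $\lambda_k$. Section~\ref{sec:min} proves the theorem and the optimality condition, and Section~\ref{sec:conc} concludes.

\section{Properties of the functional $\lambda_k(\rho)$}\label{sec:pre}

We first write the min--max principle in a form in which the density enters through finitely many linear equations.

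\begin{lem}\label{lem:test}
Let $\rho\in\mathcal M$ and $t\ge0$. Suppose that $v_0,\dots,v_k\in H^1(\Omega)$ satisfy
\begin{align}
\int_{\partial\Omega}\rho\,v_iv_j\,dS&=\delta_{ij}&&\text{for }0\le i,j\le k,\label{eq:gram}\\
\int_\Omega\Bigl|\sum_{i=0}^kc_i\nabla v_i\Bigr|^2d\mathbf x&\le t\sum_{i=0}^kc_i^2&&\text{for all }c\in\mathbb R^{k+1}.\label{eq:energy}
\end{align}
Then $\lambda_k(\rho)\le t$. Both conditions hold for $v_i=u_{i,\rho}$ and $t=\lambda_k(\rho)$.
\end{lem}

\begin{proof}
Choose a unit vector $c\in\mathbb R^{k+1}$ such that $v=\sum c_iv_i$ is $\rho$-orthogonal to the $k$ functions $u_{0,\rho},\dots,u_{k-1,\rho}$. Then $\int_{\partial\Omega}\rho v^2\,dS=1$, so \eqref{eq:rayleigh} and \eqref{eq:energy} give $\lambda_k(\rho)\le t$. For the last assertion, \eqref{eq:weak} gives $\int_\Omega\nabla u_{i,\rho}\cdot\nabla u_{j,\rho}\,d\mathbf x=\lambda_i(\rho)\delta_{ij}$.
\end{proof}

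The two conditions pass to weak limits, as in the usual direct method.

\begin{lem}\label{lem:limit}
If $\rho_n\in\mathcal M$ and $\lambda_k(\rho_n)\to t<\infty$, then a subsequence of $(\rho_n)$ converges weak-$^\ast$ in $L^\infty(\partial\Omega)$ to some $\rho\in\mathcal M$ with $\lambda_k(\rho)\le t$.
\end{lem}

\begin{proof}
For $0\le i\le k$ the functions $u_{i,\rho_n}$ are bounded in $H^1(\Omega)$, because $\|\nabla u_{i,\rho_n}\|_{L^2(\Omega)}^2\le\lambda_k(\rho_n)$ and $\|u_{i,\rho_n}\|_{L^2(\partial\Omega)}^2\le1/\alpha$. Along a subsequence, $\rho_n\stackrel{\ast}{\rightharpoonup}\rho$, and $u_{i,\rho_n}\to v_i$ weakly in $H^1(\Omega)$ and strongly in $L^2(\partial\Omega)$. Testing against indicator functions shows that $\rho\in\mathcal M$. The products $u_{i,\rho_n}u_{j,\rho_n}$ converge to $v_iv_j$ strongly in $L^1(\partial\Omega)$, so \eqref{eq:gram} holds in the limit. So does \eqref{eq:energy}, by weak lower semicontinuity of the Dirichlet integral. Now apply Lemma~\ref{lem:test}.
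\end{proof}

\section{Minimization problem \eqref{eq:minp}}\label{sec:min}

We now specify the minimizer to be used. Fix any orthonormal basis $(e_p)_{p\ge1}$ of $L^2(\partial\Omega)$ and put
\[
J(f)=\sum_{p=1}^\infty2^{-p}\Bigl(\int_{\partial\Omega}f\,e_p\,dS\Bigr)^2,\qquad f\in L^2(\partial\Omega).
\]
This is a quadratic form, and $J(f)>0$ for $f\ne0$. On $\mathcal M$ the $p$th term is weak-$^\ast$ continuous and at most $2^{-p}\beta^2|\partial\Omega|$. Hence $J$ is bounded and weak-$^\ast$ continuous on $\mathcal M$.

\begin{thm}\label{thm:main}
For each $k\ge1$, problem \eqref{eq:minp} has a bang--bang solution. More precisely, $J$ attains a maximum on the set of solutions, and every solution at which it does so is bang--bang.
\end{thm}

\begin{proof}
\emph{Step 1: Choice of the minimizer.}
Let $m=\inf_{\mathcal M}\lambda_k$. Lemma~\ref{lem:limit}, applied to a minimizing sequence, shows that minimizers exist. Applied to a sequence of minimizers along which $J$ tends to its supremum over all minimizers, it shows that this supremum is attained. Let $\hat\rho$ be any minimizer attaining it, and write $u_i=u_{i,\hat\rho}$.

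\smallskip
\emph{Step 2: A perturbation.}
Suppose that $\hat\rho$ is not bang--bang. Then $E=\{\alpha+\varepsilon\le\hat\rho\le\beta-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Surface measure has no atoms, so we can split $E$ into $(k+1)^2+1$ pieces of positive measure. We seek a function $h$, constant on each piece and zero outside $E$, with
\begin{equation}\label{eq:h}
\int_{\partial\Omega}h\,u_iu_j\,dS=0\qquad\text{for }0\le i,j\le k.
\end{equation}
There are more unknowns than equations, so there is a solution $h\ne0$. Scale it so that $|h|\le\varepsilon$. Since $u_0$ is constant, the case $i=j=0$ says that $\int_{\partial\Omega}h\,dS=0$. Thus $\hat\rho\pm h\in\mathcal M$.

\smallskip
\emph{Step 3: The parallelogram law.}
By \eqref{eq:h}, the functions $u_0,\dots,u_k$ satisfy \eqref{eq:gram} for both densities $\hat\rho\pm h$. They also satisfy \eqref{eq:energy} with $t=m$, a condition that does not involve the density. By Lemma~\ref{lem:test}, both $\hat\rho+h$ and $\hat\rho-h$ are minimizers. But
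\[
J(\hat\rho+h)+J(\hat\rho-h)=2J(\hat\rho)+2J(h)>2J(\hat\rho),
\]
which contradicts the choice of $\hat\rho$.
\end{proof}

This completes the proof of \cite[Theorem~4.1]{KM}. The rest of the section is supplementary.

\begin{rem}[The case $\alpha=0$]
The assumption $\alpha>0$ served only to control the $H^1$ norm. Let $0\le\rho\le\beta$ have mass $\gamma>0$, and let $\bar v$ be the mean of $v$ over $\Omega$. The triangle inequality in $L^2(\partial\Omega;\rho\,dS)$ gives
\[
\sqrt\gamma\,|\bar v|\le\|v\|_{L^2(\partial\Omega;\rho\,dS)}+\sqrt\beta\,\|v-\bar v\|_{L^2(\partial\Omega)}.
\]
By the Poincar\'e and trace inequalities, $\|v\|_{H^1(\Omega)}\le C(\|\nabla v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega;\rho\,dS)})$ with $C$ independent of $\rho$. Hence \eqref{eq:rayleigh}, both lemmas and Theorem~\ref{thm:main} remain valid for $\alpha=0$. In particular, the Steklov--Neumann minimization problem of \cite{KOTV} is solved by a measurable partition of the boundary on every bounded Lipschitz domain. For the disk this is contained in \cite[Theorem~2.3]{Sun}.
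\end{rem}

\begin{rem}[Existence of maximizers]
If $\rho_n\stackrel{\ast}{\rightharpoonup}\rho$ in $\mathcal M$, the matrices $\bigl(\int_{\partial\Omega}\rho_nu_{i,\rho}u_{j,\rho}\,dS\bigr)_{i,j=0}^k$ tend to the identity, so their least eigenvalues $\theta_n$ tend to $1$. Apply \eqref{eq:rayleigh} for $\rho_n$ to a combination of $u_{0,\rho},\dots,u_{k,\rho}$, chosen as in Lemma~\ref{lem:test}. This gives $\theta_n\lambda_k(\rho_n)\le\lambda_k(\rho)$. Therefore any weak-$^\ast$ limit of a maximizing sequence maximizes $\lambda_k$ over $\mathcal M$, which is the existence statement in \cite[Theorem~5.1]{KM}.
\end{rem}

Trial functions also give the optimality condition \cite[Theorem~4.2]{KM}. As in that paper, the eigenfunctions of $\lambda_k$ are assumed to carry the indices $k,\dots,k+l$.

\begin{thm}\label{thm:oc}
Let $\hat\rho$ be any solution of \eqref{eq:minp} with $\lambda_{k-1}(\hat\rho)<\lambda_k(\hat\rho)=\dots=\lambda_{k+l}(\hat\rho)$. Put
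\[
w=\sum_{j=0}^lu_{k+j,\hat\rho}^2,\qquad
\tau=\sup\bigl\{s\in\mathbb R:\ |\{\mathbf x\in\partial\Omega: w(\mathbf x)\ge s\}|\ge A\bigr\}.
\]
Then $\hat\rho=\beta$ a.e.\ on $\{w>\tau\}$ and $\hat\rho=\alpha$ a.e.\ on $\{w<\tau\}$.
\end{thm}

\begin{proof}
\emph{Step 1: A linear inequality.}
Write $\lambda_j=\lambda_j(\hat\rho)$ and $u_j=u_{j,\hat\rho}$. Let $\rho\in\mathcal M$ and $h=\rho-\hat\rho$, and set $H_{ij}=\int_{\partial\Omega}h\,u_iu_j\,dS$ for $0\le i,j\le k$. On the span of $u_0,\dots,u_k$, the quadratic form $\lambda_k\int_{\partial\Omega}(\hat\rho+th)v^2\,dS-\int_\Omega|\nabla v|^2\,d\mathbf x$ has the matrix
\[
\operatorname{diag}(\lambda_k-\lambda_0,\dots,\lambda_k-\lambda_{k-1},0)+t\lambda_kH.
\]
Its first $k$ leading principal minors are positive for small $t$, and its determinant equals
\[
t\lambda_kH_{kk}\prod_{j<k}(\lambda_k-\lambda_j)+O(t^2).
\]
If $H_{kk}>0$, the form is therefore positive definite for small $t>0$. The span contains a nonzero function to which \eqref{eq:rayleigh} applies for the density $\hat\rho+th\in\mathcal M$. This gives $\lambda_k(\hat\rho+th)<\lambda_k$, which is impossible. Hence $\int_{\partial\Omega}hu_k^2\,dS\le0$. Each $u_{k+j}$ with $0\le j\le l$ can take the place of $u_k$, and summing gives
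\begin{equation}\label{eq:vi}
\int_{\partial\Omega}(\rho-\hat\rho)\,w\,dS\le0\qquad\text{for all }\rho\in\mathcal M.
\end{equation}

\smallskip
\emph{Step 2: The threshold.}
We finish with the usual bathtub argument \cite[Theorem~1.14]{LL}. Since $|\{w>\tau\}|\le A\le|\{w\ge\tau\}|$, there is a set $D$ of measure $A$ with $\{w>\tau\}\subset D\subset\{w\ge\tau\}$. For $\rho=\alpha+(\beta-\alpha)\chi_D$ we have $(\rho-\hat\rho)(w-\tau)\ge0$ a.e. The integral of this product is at most zero, by \eqref{eq:vi} and the equality of the masses. So $\hat\rho=\rho$ a.e.\ on $\{w\ne\tau\}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The existence of a bang--bang minimizer rests on one observation: an upper bound for $\lambda_k(\rho)$ is certified by $k+1$ trial functions, and this imposes only finitely many linear equations on $\rho$. A minimizer that is not bang--bang is therefore the midpoint of two other minimizers, which cannot happen where $J$ is largest. Neither the dimension, the topology of $\Omega$, nor the multiplicity of the eigenvalue plays a role.

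Like the theorem of \cite{KM}, Theorem~\ref{thm:main} does not assert that all minimizers are bang--bang. We do not know whether that stronger statement, proved for the disk in \cite{Sun}, holds on every Lipschitz domain.

\end{document}
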